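# Convex Relaxations of ReLU and Convolutional Nets under Unknown Smoothed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns one-hidden-layer ReLU nets, convolutional or fully connected, without knowing the input distribution. The inputs may follow any sub-Gaussian law on $\mathbb R^d$ perturbed by Gaussian noise of level $\sigma$. The width $k$, the biases and the signs of the output weights are arbitrary. The only structural condition is that the angle between any two neurons has sine at least $\Delta$. The algorithm alternates a second-order cone program with randomized rounding and reaches error $\varepsilon$ in time $d^{\mathrm{poly}(\log(k/\varepsilon),1/\sigma,1/\Delta)}$. For fixed $\sigma$ and $\Delta$, quasi-polynomial time also suffices to recover a planted net exactly, and to come within any fixed factor $1+\mu$ of the best net when the labels are arbitrary.

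**Keywords:** convolutional neural networks, convex relaxations, smoothed analysis, tensor decomposition

## 1. Introduction

Most guarantees for training wide ReLU nets to global optimality assume Gaussian inputs. The algorithms read the weights from moments of the data, using identities that fail for other distributions. In this paper we show that a small Gaussian *perturbation* of the inputs is enough. The unperturbed data may be discrete, clustered or supported on a curved set, and their law is unknown. For noise levels and angles that are constant, or even inverse polylogarithmic, a sequence of convex programs learns the net in time quasi-polynomial in the dimension, the width and the accuracy.

### 1.1. Related Work and Contributions

Bartan and Pilanci [1] proposed a randomized convex relaxation for one filter with non-overlapping patches, nonnegative output weights and Gaussian data. Brutzkus and Globerson [2] had analyzed gradient descent in this setting. For Gaussian data much more is now known. Tensor methods recover nets with nondegenerate weights [3, 4, 5], and positive sums of ReLUs are learnable in polynomial time [6, 7].

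Results for other distributions are more restrictive. Janzamin, Sedghi and Anandkumar [8] need the score functions of the input density. Ge et al. [9] allow symmetric inputs but need as many outputs as hidden neurons. The algorithms of [10, 11] treat one filter and symmetric inputs. Kernel and polynomial regression apply widely [12], including in smoothed models [13, 14, 15], but a ReLU requires degree polynomial in $1/\varepsilon$. Recent work on log-concave inputs treats a small number of relevant directions [16]. To our knowledge, for scalar outputs and an unknown smoothed law, all previous running times are exponential in a power of $k$ or of $1/\varepsilon$, even for orthogonal neurons. With only inverse-polynomial smoothing, learning general one-hidden-layer nets is cryptographically hard [17].

We make three contributions. First, we construct a convex relaxation that becomes more accurate when given approximate neuron directions, and a rounding step that turns its solution into better directions. Second, we prove that alternating the two converges geometrically from an arbitrary start, with arbitrary labels (Theorem 1). Third, under a planted model we obtain a net with at most $k$ neurons, and the exact net when the labels are noiseless (Theorem 2).

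Several ingredients are borrowed. Derivative tensors of a net appear in [8], and consecutive Hermite orders are used to handle biases in [5]. Gaussian contractions are used to round tensors in [18, 19]. Fixing activation patterns to obtain a linear problem is used in [4, 20]. The new step is to remove the bias that an unknown input law creates in the tensors, by fitting the high-frequency part of each neuron separately.

## 2. Relaxing a Single Neuron

We observe independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $d\ge2$ and $\mathbb E y^4\le1$. We assume
$$x=\xi+\sigma g,\qquad \Pr(|u^T\xi|>s)\le 2e^{-s^2}\quad\text{for all unit }u\text{ and all }s>0. \tag{1}$$
Here $g\sim\mathcal N(0,I_d)$ is independent of $\xi$, and $\sigma\in(0,1]$ is known. The vector $\xi$ is not observed and its law is unknown. Put $F(x)=\mathbb E[y\mid x]$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\varphi$ for the standard normal density. Running times count real arithmetic operations, with convex programs, eigenvectors and explicit univariate functions computed to the precision needed.

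In the algorithm and proofs we divide $x$ by $\sigma$. Thus $x=\xi+g$, and the tail bound becomes $2e^{-s^2/B^2}$ with $B=1/\sigma$.

The letters $C,c$ denote universal positive constants. Given $k$ and $\varepsilon,\mu,\Delta\in(0,1]$, fix a large constant $C_0$ and set
$$\eta=\Big(\frac{\varepsilon\mu\Delta}{2kB}\Big)^{C_0},\qquad L=\log\frac1\eta,\qquad M=\lceil L\rceil+3,\qquad R=CB\sqrt L,$$
$$m=2\Big\lceil \frac{CL}{\Delta^2}\Big\rceil,\qquad \tau=\frac{c\mu^2}{M^2R^2m^{5/2}},\qquad \Omega=\frac{3M}{\tau},\qquad n=\lceil C\Omega^2R^2\rceil .$$
Then $\tau\le\min(1/(2L),\Delta/4)$, $\Omega\ge m$, and $\Pr(|u^Tx|>R)\le\eta^4$ for every unit $u$.

The letter $P$ denotes any quantity bounded by a fixed polynomial in $k,B,L,1/\Delta,1/\mu$. These polynomials do not depend on $C_0$, so taking $C_0$ large ensures $P\sqrt\eta\le\varepsilon$ for each of them.

### 2.1. Failure of the polynomial relaxation

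Let $h_t$ be the orthonormal Hermite polynomials. Let $H_t(g)$ be the symmetric tensor with $\langle H_t(g),u^{\otimes t}\rangle=h_t(u^Tg)$ for unit $u$. For a function $p$ of $x$, define its Hermite tensor around the hidden point $\xi$ by
$$T_tp(\xi)=\mathbb E_g[p(\xi+g)H_t(g)].$$
Bessel's inequality, applied for each $\xi$, gives
$$\|T_tp\|\le\|p\|. \tag{2}$$
For a neuron $(w^Tx-b)_+$ with $|w|=1$ and $t\ge2$, two integrations by parts show that this tensor is
$$c_t(w^T\xi-b)\,w^{\otimes t},\qquad c_t(s)=\frac{\varphi(s)h_{t-2}(-s)}{\sqrt{t(t-1)}}. \tag{3}$$
We have $|c_t|\le1$, since $(s+w^Tg)_+$ has variance at most one. Let $\rho=\mathbb E\varphi(w^T\xi-b)\le1$. This is the density of $w^Tx$ at $b$.

**Lemma 1.** $\displaystyle \rho\le Cm^{5/2}\sum_{t=m+1}^{m+2}\|c_t(w^T\xi-b)\|^2+\eta$.

*Proof.* We use Sonin's classical argument. The function $\bar h_m(s)=h_m(s)e^{-s^2/4}$ satisfies $\bar h_m''+V\bar h_m=0$ with $V=m+\frac12-\frac{s^2}4$. The derivative of $\bar h_m^2+(\bar h_m')^2/V$ is $s(\bar h'_m)^2/(2V^2)$. On $s^2\le m$ this expression is therefore at least its value at zero, which is $2^{-m}\binom m{m/2}\ge(2m)^{-1/2}$.

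Since $\bar h_m'=\sqrt m\,\bar h_{m-1}-\frac s2\bar h_m$, the same expression is at most $3(\bar h_m^2+\bar h_{m-1}^2)$ on this interval. Hence
$$c_{m+1}(s)^2+c_{m+2}(s)^2\ge cm^{-5/2}\varphi(s)\qquad(s^2\le m).$$
For other $s$ we have $\varphi(s)\le\eta$. Take expectations. ∎

A natural relaxation fits a polynomial $q$ of degree $n$ to the labels and reads the weights from $T_tq$. However, the squared error of fitting a ReLU decays only as $n^{-3/2}$, even for Gaussian inputs. When $\xi=0$, the residual is orthogonal to $H_t$ for $t\le n$ and does no harm. For an unknown law this orthogonality is lost, and we are left with (2). Making the residuals of $k$ neurons smaller than the signal of one then takes degree polynomial in $k$.

### 2.2. A relaxation with ripples

We split the ReLU into a smooth part and a localized high-frequency part. Define
$$K(z)=\frac{\sin 2\Omega z}{\pi z}\Big(\frac{\sin(\Omega z/M)}{\Omega z/M}\Big)^M,\qquad \psi(z)=-\int_{|z|}^\infty(s-|z|)K(s)\,ds,\qquad S(z)=z_+-\psi(z).$$
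The Fourier transform $\hat K$ is the indicator of $[-2\Omega,2\Omega]$ convolved with a probability density on $[-\Omega,\Omega]$. So $0\le\hat K\le1$, with $\hat K=1$ on $[-\Omega,\Omega]$ and $\hat K=0$ outside $[-3\Omega,3\Omega]$. We have $\psi''=\delta_0-K$ and $S''=K$, where $\delta_0$ is the unit mass at zero. Consequently,
$$|\hat\psi(\omega)|\le\omega^{-2}\mathbf 1_{|\omega|\ge\Omega},\qquad |S^{(j)}|\le(3\Omega)^j\quad(j\ge2). \tag{4}$$
Also $|K|\le\Omega$ everywhere, and $|K(z)|\le\Omega\eta(\tau/|z|)^4$ for $|z|\ge\tau$. Integrating gives
$$|\psi(z)|\le CM\tau(\mathbf 1_{|z|\le\tau}+\eta),\qquad |\psi'(z)|\le CM. \tag{5}$$

A *ripple* with unit direction $u$, offset $\beta$ and coefficient $\theta=(\theta_0,\theta_1,v)\in\mathbb R^{d+2}$ is the function
$$\Psi_{u,\beta,\theta}(x)=\theta_0\,\psi(u^Tx-\beta)+(\theta_1+v^Tx)\,\psi'(u^Tx-\beta).$$
It is linear in $\theta$. Under every law satisfying (1), ripples are almost invisible to $T_t$ and almost orthogonal to one another.

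**Lemma 2.** Let $\Psi,\tilde\Psi$ be ripples with directions $u,\tilde u$ and coefficients $\theta,\tilde\theta$.

(a) If $t\le m+2$, then $\|T_t\Psi\|\le P\eta|\theta|$.

(b) If $|u^T\tilde u|\le1-\Delta^2/8$, then $|\mathbb E\Psi\tilde\Psi|\le P\eta|\theta||\tilde\theta|$.

*Proof.* Fix $\xi$. Fourier inversion gives
$$\Psi(\xi+g)=\int_{|\omega|\ge\Omega}\ell_\omega(g)e^{i\omega u^Tg}\,d\omega .$$
By (4), $\ell_\omega$ is affine with coefficient norm at most $C(|\theta|+|v^T\xi|)$. Truncations of the integral converge in Gaussian $L^2$: the transforms of $\psi,\psi'$ lie in $L^{4/3}$, so their inversions converge in $L^4(\mathbb R)$.

For (a), use
$$\mathbb E[e^{i\zeta^Tg}H_t(g)]=(i\zeta)^{\otimes t}e^{-|\zeta|^2/2}/\sqrt{t!}.$$
A linear factor in $g$ corresponds to a derivative in $\zeta$. Since $|\omega|^t/\sqrt{t!}\le2^{t/2}e^{\omega^2/4}$ and $t\le2\Omega$,
$$|T_t\Psi(\xi)|\le C(|\theta|+|v^T\xi|)\,2^{t/2}\int_\Omega^\infty\omega e^{-\omega^2/4}\,d\omega\le C\eta(|\theta|+|v^T\xi|).$$
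Now use $\|v^T\xi\|\le CB|\theta|$.

For (b), put $\zeta=\omega u+\tilde\omega\tilde u$, so that $|\zeta|^2\ge\Delta^2(\omega^2+\tilde\omega^2)/8$. The Gaussian expectation of $e^{i\zeta^Tg}$ times two affine functions of unit coefficient norm has modulus at most
$$C(1+|\zeta|^2)e^{-|\zeta|^2/2}\le Ce^{-|\zeta|^2/4}.$$
Its integral over $|\omega|,|\tilde\omega|\ge\Omega$ is at most $C\Delta^{-2}e^{-\Delta^2\Omega^2/16}\le P\eta$. Average over $\xi$. ∎

A polynomial and one ripple fit a neuron with an error much smaller than the error in the ripple's direction.

**Lemma 3.** Let $u,w$ be unit vectors, $|b|\le R$ and $|\beta-b|\le\eta$. Put
$$z=w^Tx-b,\qquad z'=u^Tx-\beta,\qquad \delta=|u-w|,\qquad \lambda=R\delta+\eta.$$

(a) The Taylor polynomial $S_n$ of $S$ at zero, of degree $n-1$, satisfies $\|S(z)-S_n(z)\|\le\eta$.

(b) Let $\Psi=\psi(z')+\psi'(z')(z-z')$ if $\lambda\le\tau$, and $\Psi=0$ otherwise. Then $\Psi$ is a ripple with $|\theta|\le3$, and
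$$\|\psi(z)-\Psi\|^2\le CM^2R^2\tau\,\rho\,\delta^2+P\eta .$$

*Proof.* (a) By (4), the error is at most $(3\Omega|z|)^n/n!$. Since $(\mathbb Ez^{2n})^{1/(2n)}\le CR\sqrt n$, its norm is at most $(C\Omega R/\sqrt n)^n\le\eta$.

(b) Suppose $|r|\le1/L$. Then $\varphi(r-s)\le e\,\varphi(s)$ for $|s|\le L$, and $\varphi(r-s)\le\eta$ otherwise. Thus the density of $z$ is at most $3(\rho+\eta)$ on $[-2\tau,2\tau]$.

If $\lambda>\tau$, then (5) gives
$$\|\psi(z)\|^2\le CM^2\tau^3\rho+P\eta\le CM^2\tau\rho\lambda^2+P\eta.$$

Suppose $\lambda\le\tau$. The event $|z-z'|>\lambda$ has probability at most $\eta^4$. Since $|\psi(z)-\Psi|\le CM|z-z'|$, it contributes at most $P\eta$ to the squared error. Off this event, Taylor's formula with $\psi''=\delta_0-K$ gives
$$|\psi(z)-\Psi|\le\lambda\mathbf 1_{|z|\le\lambda}+\lambda^2\Omega(\mathbf 1_{|z|\le2\tau}+\eta).$$
The squared error is therefore at most
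$$C\rho(\lambda^3+\lambda^4\Omega^2\tau)+P\eta\le CM^2\tau\rho\lambda^2+P\eta .$$
In both cases, use $\lambda^2\le2R^2\delta^2+2\eta^2$. The coefficient of $\Psi$ is either $(1,\beta-b,w-u)$ or zero. ∎

### 2.3. Randomized rounding

For a unit vector $w$, let $D_w=ww^T+\frac12(I-ww^T)$. The operator $D_w^{\otimes t}$ fixes $w^{\otimes t}$ and damps its orthogonal complement. The next lemma finds $w$ with an error that depends only on the damped noise.

**Lemma 4.** Let $G$ be a centered Gaussian tensor of order $t\ge2$. Put
$$s_w=\mathbb E\langle G,w^{\otimes t}\rangle^2,\qquad n_w=\mathbb E|D_w^{\otimes t}G|^2-s_w,$$
and suppose $s_w>0$. Let $v=G(g_1,\dots,g_{t-1},\cdot)$, where the $g_j$ are independent standard Gaussian vectors, independent of $G$. With probability at least $e^{-35t}$, we have $v\ne0$ and
$$\min_\pm\big|w\pm v/|v|\big|^2\le8n_w/s_w.$$

*Proof.* Let $\Pr'$ be the law under which each $g_j$ has covariance $4D_w^2=I+3ww^T$. Put $X=(w^Tv)^2$, and let $v_\perp$ be the component of $v$ orthogonal to $w$. Averaging over the $g_j$ gives
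$$\mathbb E'X\ge4^{t-1}s_w,\qquad \mathbb E'|v_\perp|^2=4^t\,\mathbb E\big|\big(I^{\otimes(t-1)}\otimes(I-ww^T)\big)D_w^{\otimes t}G\big|^2\le4^tn_w.$$
Let $\mathcal A$ be the event that $X>0$ and $|v_\perp|^2\le(8n_w/s_w)X$. These bounds imply $\mathbb E'[X\mathbf 1_{\mathcal A}]\ge\frac12\mathbb E'X$.

Since $w^Tv$ is a polynomial of degree $t$ in Gaussian variables, hypercontractivity [21] gives $\mathbb E'X^2\le9^t(\mathbb E'X)^2$. By Cauchy–Schwarz, $\Pr'(\mathcal A)\ge9^{-t}/4$.

Put $Q=\sum_j(w^Tg_j)^2$. The likelihood ratio satisfies $d\Pr'/d\Pr\le e^{3Q/8}$. A Chernoff bound gives $\Pr'(Q>80t)\le2^{t/2}e^{-5t}\le9^{-t}/8$. Hence $\Pr(\mathcal A)\ge e^{-30t}9^{-t}/8\ge e^{-35t}$. On $\mathcal A$, the required distance is at most $|v_\perp|/\sqrt X$. ∎

## 3. Convolutional Nets and Wide Layers

Let $\mathcal F_{k,\Delta}$ be the class of nets with at most $k$ neurons,
$$f(x)=v_0^Tx+c_0+\sum_i a_i(w_i^Tx-b_i)_+,\qquad |w_i|=1,\qquad 1-(w_i^Tw_j)^2\ge\Delta^2\quad(i\ne j),$$
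normalized by $|v_0|+|c_0|+\sum_i|a_i|(1+|b_i|)\le1$. The normalization only fixes the unit of error, and it survives our rescaling of $x$. The width may exceed $d$.

In a convolutional net, the $w_i$ are shifts of a set of filters. Shifts of one filter are separated automatically. For a one-dimensional convolution without padding, let $r$ be the filter length divided by the stride, rounded up. A nonzero shift by a multiple of the stride, compressed to the filter's window, is a direct sum of nilpotent Jordan blocks of size at most $r$. Its numerical radius is at most $\cos(\pi/(r+1))$, so $\Delta=1/r$ works. The non-overlapping model of [1, 2] has $\Delta=1$. With several filters, we need in addition that no filter is nearly parallel to a shift of another.

Let $U$ be a finite set of unit vectors, and let $\mathcal B$ be a grid of spacing at most $\eta$ covering $[-R,R]$. Our relaxation is
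$$\begin{aligned}\min_{q,\theta}\ \ &\frac1N\sum_{l=1}^N\big(p(x_l)-y_l\big)^2\\ \text{s.t.}\ \ &p=q+\sum_{u\in U,\ \beta\in\mathcal B}\Psi_{u,\beta,\theta_{u,\beta}},\qquad \sum_{u,\beta}|\theta_{u,\beta}|\le3,\\ &\deg q<n,\qquad |q|_1\le(C\Omega Rd)^n,\end{aligned} \tag{6}$$
where $|q|_1$ is the sum of the absolute values of the monomial coefficients. This is a second-order cone program. Write $\mathcal C(U)$ for its set of feasible functions $p$.

**Algorithm.** Start with $U=\{\pm u\}$ for any unit vector $u$. Repeat the following $\lceil L\rceil$ times, using fresh samples in each step.

1. Solve (6). Call the solution $p$ and its polynomial part $q$.
2. For $t=m+1,m+2$, compute a positive semidefinite estimate $\hat\Gamma_t$ of $\Gamma_t=\mathbb E_\xi[T_tq(\xi)\,T_tq(\xi)^T]$, viewing tensors as vectors.
3. For each of these $t$, draw $\lceil e^{35t}\log(k/\eta)\rceil$ independent vectors $v$ as in Lemma 4, with $G\sim\mathcal N(0,\hat\Gamma_t)$. Add $\pm v/|v|$ to $U$ whenever $v\ne0$.

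Return the last $p$.

**Theorem 1.** Assume (1) and $\mathbb Ey^4\le1$. The algorithm uses
$$d^{\,\mathrm{poly}(\log(2k/\varepsilon),\,1/\sigma,\,1/\Delta,\,1/\mu)} \tag{7}$$
samples and time. With probability at least $0.99$, its output satisfies
$$\|p-F\|\le(1+\mu)\inf_{f\in\mathcal F_{k,\Delta}}\|f-F\|+\varepsilon .$$

Since $\|p-y\|^2=\|p-F\|^2+\|F-y\|^2$, the same inequality holds with $y$ in place of $F$. If the labels come from a net in the class with noise of conditional mean zero, then $\|p-F\|\le\varepsilon$.

*Proof.* Fix $f\in\mathcal F_{k,\Delta}$ within $\eta$ of the infimum. Replace each neuron with $b_i>R$ by zero, and each neuron with $b_i<-R$ by its affine part. This keeps $f$ in the class and changes it by at most $P\eta$ in norm. So assume $|b_i|\le R$. Define
$$\rho_i=\mathbb E\varphi(w_i^T\xi-b_i),\qquad \delta_i=\min_{u\in U}|u-w_i|,\qquad \Phi(U)=\sum_ia_i^2\rho_i\delta_i^2 .$$
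We show that $\Phi$ controls the error of the relaxation, and that this error controls the next value of $\Phi$.

**Step 1: sampling.** In (6), the number of features, their fourth moments and the allowed coefficients are all bounded by quantities of the form (7). Apply Chebyshev's inequality to each product of two features, and to each product of a feature with $y$. A sample of size (7) then estimates the objective, apart from its constant term, uniformly to within $\eta^2$, with probability $1-\eta$. Thus
$$\|p-F\|\le\min_{p'\in\mathcal C(U)}\|p'-F\|+2\eta. \tag{8}$$

Each entry of $\Gamma_t$ is the expectation of an explicit polynomial in $\xi$, of degree at most $2n$ and with coefficients bounded by (7). Although $\xi$ is hidden, the monic Hermite polynomials satisfy
$$\mathbb E\Big[\prod_j\mathrm{He}_{r_j}(x_j)\,\Big|\,\xi\Big]=\prod_j\xi_j^{r_j},$$
where $j$ ranges over coordinates. This gives unbiased estimators with variance bounded by (7). Average them and project onto the positive semidefinite cone. With a sample of size (7), $\hat\Gamma_t$ is within $\eta^2$ of $\Gamma_t$ in trace norm, with probability $1-\eta$. All the computations also take time (7).

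**Step 2: good directions give a tight relaxation.** We claim that
$$\min_{p'\in\mathcal C(U)}\|p'-f\|^2\le CM^2R^2\tau\,\Phi(U)+P\eta. \tag{9}$$
For each $i$, take the nearest $u_i\in U$ and $\beta_i\in\mathcal B$, and let $\Psi_i$ be the ripple from Lemma 3. With $z_i=w_i^Tx-b_i$, put
$$p'=v_0^Tx+c_0+\sum_ia_iS_n(z_i)+\sum_ia_i\Psi_i .$$
This function is feasible by (4), (5) and the normalization of $f$. By Lemma 3(a), $f-p'$ is within $\eta$ of $\sum_ia_ir_i$, where $r_i=\psi(z_i)-\Psi_i$.

Each $r_i$ is a sum of at most two ripples. Their directions lie within $\Delta/4$ of $w_i$, because $\Psi_i=0$ unless $\delta_i\le\tau$. The sine of the angle is a metric on lines, so directions belonging to different neurons have sine at least $\Delta/2$. Lemma 2(b) now gives $|\mathbb Er_ir_j|\le P\eta$ for $i\ne j$. Lemma 3(b) bounds the diagonal terms, which proves (9).

**Step 3: a good fit gives good directions.** We claim that after rounding, with probability at least $1-2\eta$,
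$$\Phi(U)\le Cm^{5/2}\|p-f\|^2+P\eta. \tag{10}$$
Fix $t\in\{m+1,m+2\}$ and put $\alpha_i(\xi)=a_ic_t(w_i^T\xi-b_i)$. By (2), (3) and Lemma 2(a),
$$T_tq=\sum_i\alpha_iw_i^{\otimes t}+E,\qquad \|E\|\le\|p-f\|+P\eta. \tag{11}$$
The error $E$ may be far larger than the signal of any one neuron. We show that it cannot be large near many neurons at once.

Write $D_i=D_{w_i}$. For a unit vector $z$ we have $|D_jz|^2=1-\frac34\sin^2\angle(z,w_j)$. If this sine is below $\Delta/2$, then so is $\sin\angle(D_jz,w_j)$, and hence $\sin\angle(D_jz,w_i)\ge\Delta/2$ for $i\ne j$. One of the two factors in $D_iD_j$ therefore contracts, and
$$\|D_iD_j\|_{\rm op}^2\le1-3\Delta^2/16\qquad(i\ne j).$$
The operator $\sum_i(D_i^{\otimes t})^2$ has the same norm as the block matrix $\big((D_iD_j)^{\otimes t}\big)_{i,j}$. That norm is at most $1+k(1-3\Delta^2/16)^{t/2}\le2$. Setting $e_i=\|D_i^{\otimes t}E\|+\eta$, we obtain
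$$\sum_ie_i^2\le4\|E\|^2+2k\eta^2. \tag{12}$$

Since $|D_iw_j|^t\le\eta$ for $j\ne i$ and $\sum_j\|\alpha_j\|\le1$, equation (11) yields
$$\|D_i^{\otimes t}T_tq-\alpha_iw_i^{\otimes t}\|\le e_i .$$
Suppose $\|\alpha_i\|\ge3e_i$. The quantities $s_w,n_w$ of Lemma 4 are linear in the covariance of $G$, and replacing $\Gamma_t$ by $\hat\Gamma_t$ changes each by at most $\eta^2$. Therefore
$$s_{w_i}\ge(\|\alpha_i\|-e_i)^2-\eta^2\ge\|\alpha_i\|^2/3,\qquad n_{w_i}\le e_i^2+\eta^2\le2e_i^2 .$$
By Lemma 4, except with probability $\eta/k$, the new list satisfies
$$\|\alpha_i\|^2\delta_i^2\le48e_i^2 .$$
If $\|\alpha_i\|<3e_i$, this inequality holds anyway because $\delta_i\le2$. Sum it over $i$ and both values of $t$, and apply (11), (12) and Lemma 1. This proves (10).

**Step 4: contraction.** All the events above hold in every round with probability at least $1-CL\eta\ge0.99$. Let $p_j$ be the solution in round $j$. Choose the constant in $\tau$ so that the product of the factors in (9) and (10) is at most $(\mu/8)^2$. Then (8) gives
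$$\|p_{j+1}-F\|\le\|f-F\|+\frac\mu8\big(\|p_j-F\|+\|f-F\|\big)+P\sqrt\eta .$$
Zero is feasible, so $\|p_1-F\|\le2$. Since $(1+\mu/8)/(1-\mu/8)\le1+\mu$, the last round satisfies
$$\|p-F\|\le(1+\mu)\|f-F\|+P\sqrt\eta. \tag{13}$$
The theorem follows from the choice of $C_0$. ∎

The algorithm uses the labels only through correlations $\mathbb E[y\,\phi(x)]$. For correlational statistical query algorithms, known lower bounds constrain (7) even with Gaussian inputs. After merging antipodal neurons, the nets of [22] have $\Delta$ of order $1/\sqrt{\log k}$ and require superpolynomial complexity. Those of [23] have $\Delta$ of order $1/k$ and require complexity $d^{\Omega(k)}$ when $d$ is large. Within this model, polynomial time is thus impossible for inverse-polylogarithmic angles, and the exponent must grow polynomially in $1/\Delta$.

## 4. Exact Recovery

The function returned above is a polynomial plus ripples. Under a planted model, the final list $U$ also yields the net itself. For $\gamma\in(0,\frac12)$, call neuron $i$ *$\gamma$-essential* if
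$$|a_i|\ge\gamma\qquad\text{and}\qquad\gamma\le\Pr(w_i^Tx>b_i)\le1-\gamma .$$
Some condition of this kind is needed for recovery, since a neuron that is always on or always off is affine on the data.

**Theorem 2.** Assume (1), $\mathbb Ey^4\le1$ and $F=f\in\mathcal F_{k,\Delta}$. Each of the following can be done with probability at least $0.9$.

(a) Find a net $\hat f$, with at most $k$ ReLUs and an affine term, such that $\|\hat f-f\|\le\varepsilon$. This takes $\exp(\mathrm{poly}(\log(dk/\varepsilon),1/\sigma,1/\Delta))$ samples and time.

(b) If $y=f(x)$ and all neurons are $\gamma$-essential, find $f$ exactly. This takes $\exp(\mathrm{poly}(\log(dk/\gamma),1/\sigma,1/\Delta))$ samples and time.

In (b), the parameters are recovered up to permutation and the identity $z_+=(-z)_++z$.

*Proof.* Rescaling $x$ replaces $\gamma$ by $\sigma\gamma$, which does not affect the bounds. In (a), set $\gamma=(\varepsilon/(CkB))^4$. In (b), set $\varepsilon=1$.

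An essential neuron has $|b_i|\le CB\sqrt{\log(1/\gamma)}$. Hence $\kappa=\gamma^{CB^2}$ satisfies
$$\tfrac12|a_i|\,\varphi(|b_i|+2B+1)\ge\kappa. \tag{14}$$
Since $\Pr(|w_i^T\xi|\le2B)\ge\frac12$, it follows that $|a_i|\rho_i\ge\kappa$.

Put $\nu=(\kappa\Delta\varepsilon/(2dkB))^{C_1}$ for a large constant $C_1$. Run the algorithm with $\mu=1$ and accuracy $\kappa\nu^2$. Essential neurons then have $|b_i|\le R$, and $R\le\nu^{-1/2}$. By (10) and (13), the final list satisfies $\Phi(U)\le P\eta\le\kappa^2\nu^4$. As $a_i^2\rho_i\ge\kappa^2$, every essential neuron has a pair $(u,\beta)\in U\times\mathcal B$ with
$$|u-w_i|\le\nu^2,\qquad|\beta-b_i|\le\nu^2. \tag{15}$$

**Selecting the hyperplanes.** Fix a $C^2$ function $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $\chi_\nu(z)=\chi(z/\nu)$ and
$$J(u,\beta)=\mathbb E[y\,\chi_\nu''(u^Tx-\beta)].$$
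Integrating twice by parts in $s=u^Tg$ gives
$$J=\mathbb E\big[\chi_\nu(u^Tx-\beta)\big((s^2-1)f-2s\,\partial_uf+\partial_u^2f\big)\big],$$
where the second derivative is a measure. The first two terms are $O(\sqrt\nu)$ by Cauchy–Schwarz, because the slab has probability at most $\nu$, $\mathbb Ef^4\le1$ and $|\nabla f|\le1$.

Let $u_j^\perp=u-(u^Tw_j)w_j$ and $Z_j=(u^Tw_j)b_j-\beta+(u_j^\perp)^Tx$. Evaluating the last term gives
$$J=\sum_ja_j(u^Tw_j)^2\,\mathbb E\big[\varphi(w_j^T\xi-b_j)\chi_\nu(Z_j)\big]+O(\sqrt\nu). \tag{16}$$
Say that $(u,\beta)$ *matches* $j$ if $|u_j^\perp|<\sqrt\nu$ and $|(u^Tw_j)b_j-\beta|<2\nu^{1/4}$. If the first condition fails, the Gaussian noise gives $\Pr(|Z_j|\le\nu)\le\sqrt\nu$. If only the second fails, Chebyshev's inequality gives $\Pr(|Z_j|\le\nu)\le CB^2\sqrt\nu$. A pair that matches no neuron therefore has $|J|\le CB^2\sqrt\nu<\kappa/8$.

A pair satisfying (15) matches only $i$, and $\Pr(|Z_i|>\nu/2)\le CB^2\nu^2$. By (16) it has $|J|\ge\kappa/2$.

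Estimate all values of $J$ to within $\kappa/8$, with probability $0.99$, and keep the pairs whose estimate has magnitude at least $\kappa/4$. Every kept pair matches a neuron, and every essential neuron is matched. Choose a maximal subset whose directions have pairwise sines at least $\Delta/2$. It contains exactly one pair $(u_i,\beta_i)$ for each matched neuron. After reorienting $(w_i,b_i)$ if necessary, which changes only the affine term of $f$,
$$|u_i-w_i|+|\beta_i-b_i|\le C\nu^{1/4}. \tag{17}$$

**Part (a).** The contribution of an inessential neuron is within $CB\gamma^{1/4}$ of an affine function. If $|a_i|<\gamma$, this follows from the Lipschitz bound. Otherwise apply Cauchy–Schwarz on the less likely side of its hyperplane. Together with (17), this shows that $f$ is within $\varepsilon/2$ of a combination of the features $1$, $x$ and $(u_i^Tx-\beta_i)_+$, with coefficient norm at most $C$. Norm-constrained least squares, analyzed as in Step 1, gives $\hat f$.

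**Part (b).** Put $\pi_0=\kappa\Delta/(16k)$ and draw $N=\lceil100(k+1)(d+1)/\pi_0\rceil$ new examples. Solve the linear system
$$y_l=\ell_0(x_l)+\sum_i\mathbf 1\{u_i^Tx_l>\beta_i\}\,\ell_i(x_l),\qquad l=1,\dots,N, \tag{18}$$
for affine functions $\ell_i$. By (17), an estimated activation differs from the true one with probability at most $\nu^{1/8}+CB^2\nu^{1/4}$. All of them are thus correct with probability at least $0.99$. In that case $\ell_i=a_i(w_i^Tx-b_i)$, together with the affine term of $f$, solves (18). It remains to prove uniqueness.

Consider $\Lambda=\ell_0+\sum_i\mathbf 1\{w_i^Tx>b_i\}\ell_i$, where the affine functions are not all zero. We claim that $\Pr(\Lambda\ne0)\ge\pi_0$. This is clear if only $\ell_0$ is nonzero. Otherwise choose $i\ge1$ with $\ell_i\ne0$ and write $x=x_\perp+(b_i+z)w_i$ with $x_\perp\perp w_i$.

Given $\xi$, the variables $z$ and $x_\perp$ are independent. When $|w_i^T\xi|\le2B$, (14) shows that $z$ has density at least $\kappa$ on $[-1,1]$. Put $z_0=\Delta/(4k)$. For $j\ne i$, the density of $w_j^Tx_\perp$ is at most $1/(\Delta\sqrt{2\pi})$. So the segment $|z|\le z_0$ above $x_\perp$ meets another hyperplane with probability at most $kz_0/\Delta=1/4$.

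With probability at least $1/4$, therefore, $|w_i^T\xi|\le2B$ and the two halves of the segment lie in adjacent cells of the hyperplane arrangement. The affine formulas for $\Lambda$ on these cells differ by $\ell_i$, so at least one is not identically zero. The cells with a nonzero formula thus have total probability at least $\kappa z_0/4=\pi_0$, and $\Lambda\ne0$ almost everywhere on them. This proves the claim.

It follows that, for the true activations, each example raises the rank of the system with probability at least $\pi_0$ until the rank is full. By Markov's inequality, $N$ examples give full column rank with probability at least $0.99$. The solution of (18) is then unique. Each $\ell_i$, with the orientation supplied by $u_i$, determines $a_i,w_i,b_i$. ∎

## 5. Conclusion

One-hidden-layer ReLU nets with separated neurons can be learned, and recovered exactly, under every smoothed sub-Gaussian input law. The running time is quasi-polynomial whenever the noise level and the angles are at least inverse polylogarithmic. This covers convolutional nets with many filters, overlapping patches, biases and signed output weights. The noise makes the high-frequency parts of different neurons orthogonal, and it lets an accurate fit reveal their directions.

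The exponents are large, and we make no claim of practical efficiency. We leave open whether polynomial time is possible for well-conditioned weight matrices, and whether the method extends to heavier tails or to a second hidden layer.
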